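# Attainable Trades and Optimal Profit Reallocation in Tree-based Data Trading

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a tree-structured data market, a profit reallocation mechanism (PRM) divides each payment among the buyer's ancestors. Ma et al. (2026) proved that, for Markovian, positive and homogeneous valuations, every PRM induces at least the trades of the baseline that shares nothing. Their theorem does not say which expansions are possible or which PRM is best.

Under the same assumptions and equilibrium selection, we replace this inclusion by a characterization. We determine exactly which trade events budget-feasible PRMs induce, with or without floors on the sellers' shares. For budget-balanced PRMs we determine the maximal trade events and the optimal welfare. When the ratios between buyers' and sellers' valuations have finite support, finding an optimal budget-balanced PRM is NP-hard, and we give a fully polynomial-time approximation scheme (FPTAS). The scheme also handles floors, which it meets up to a factor $1-\varepsilon$. Without homogeneity, for valuations taking $S$ positive values, the optimum is NP-hard to approximate within $S^{1-\eta}$ for every fixed $\eta>0$, and this exponent is tight on trees of constant depth.

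## 1 Introduction

A buyer of data can refine it and sell the result to many others, so one dataset gives rise to a tree of trades. Each seller in this tree adds a markup, and a failed trade blocks everything beneath it. Profit reallocation counters this by paying sellers a share of later sales, which gives them a reason to lower their prices [2, 3].

The strongest guarantee we know of is due to Ma, Xin, Li, Zheng and Deng [1, Theorem 4]. For Markovian, positive and homogeneous valuations, every trade event of the baseline is contained in the corresponding event of any PRM. Every budget-balanced PRM therefore has at least the baseline's welfare. This identifies the worst mechanism, and the baseline itself meets the guarantee. The same paper leaves the characterization and computation of optimal PRMs open, and its experiments use a numerical optimizer with no guarantee.

We determine the range of outcomes above the baseline. The difficulty is that a share paid to one player has three effects. It changes that player's prices, it raises the price that the player is charged, and it uses money that could have influenced an ancestor. We show that two numbers per subtree capture all three: the buyer's willingness to pay, and the pool of payments left for players above. A mechanism that pays each seller the least amount supporting a target price is best for the rest of the tree. This gives a necessary and sufficient test for a target outcome.

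Budget balance creates a trade-off. The root must keep the whole price of its own sales, so only downstream revenue can persuade it to lower that price. Raising this revenue in turn excludes downstream buyers. We turn this trade-off into an explicit optimization problem and determine its complexity.

Our contributions, under the assumptions of [1] unless stated otherwise, are:

- An exact characterization of the trade events of budget-feasible PRMs, with and without floors on sellers' shares, and of the maximal trade events and optimal welfare under budget balance (Theorems 1 and 2). The main theorem of [1] follows from the necessity direction.
- An FPTAS for the optimal budget-balanced PRM when valuation ratios have finite support, and a version that meets given floors up to a factor $1-\varepsilon$ (Theorem 3).
- A reduction to one parameter per child of the root, when ratios are atomless, optimal prices vary continuously and every seller keeps a positive share (Theorem 4).
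- NP-hardness of the exact problem and, without homogeneity, $S^{1-\eta}$-inapproximability together with a $2dS$-approximation on trees of depth $d$ (Theorem 5).

## 2 Related Work

**Profit reallocation.** Xin et al. [3] introduce a fixed-ratio rule, TBDS. Ma et al. compare general PRMs with the baseline on chains [2] and on trees [1]. We take the model, the equilibrium and the linearity of equilibrium strategies from [1]. The monotonicity in Fact 1 below is the argument behind their local comparison theorem.

**Revenue sharing and Ramsey prices.** Successive markups go back to Spengler [4], and Cachon and Lariviere [5] show how revenue sharing can remove them in a supply chain. Maximizing revenue plus a multiple of welfare is the classical method of Ramsey [6], also used by Myerson and Satterthwaite [7] and by Likhodedov and Sandholm [8]. Here the designer cannot set prices. The multiple must be created separately for each seller, out of payments made further down the tree.

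**Revenue–welfare trade-offs.** Diakonikolas et al. [9] prove that this trade-off is NP-hard for deterministic auctions, by reductions from Partition, and give an FPTAS for two bidders. Our algorithm uses the standard trimming of partial solutions [10, 11]. Because the root's response to revenue is discontinuous, we keep the revenue coordinate exact.

## 3 Model

We recall the model of [1].

### 3.1 Trading Game

There are $N$ players on a tree with root $r$ and depth $d$. We write $\mathrm{Parent}(j)$, $\mathrm{Children}(j)$, $\mathrm{Path}(j)$ for the strict ancestors, $\mathrm{Desc}(j)$ for the strict descendants, and $\mathrm{Subtree}(j)=\mathrm{Desc}(j)\cup\{j\}$. For $m\in\mathrm{Desc}(j)$, let $(j,m)$ be the set of nodes strictly between $j$ and $m$.

Each non-root player $j$ is the buyer in *trade $j$*. It is a *top* trade if the seller is $r$, and a *lower* trade otherwise. The seller posts a price $p_j\ge0$, and the buyer accepts or declines knowing its private valuation $v_j$. The indicator $y_j$ equals 1 if all buyers from $r$ down to $j$ accept. We put $y_r=1$ and $p_r=0$.

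**Assumption 1 (Markov).** Each non-root valuation $v_j$ is drawn from a law $F_j(\cdot\mid v_{\mathrm{Parent}(j)})$, independently of all other valuations outside $\mathrm{Subtree}(j)$. Valuations have finite means.

**Assumption 2 (Positivity).** All valuations are positive.

**Assumption 3 (Homogeneity).** $F_j(\alpha v\mid\alpha w)=F_j(v\mid w)$ for all $\alpha,v,w>0$.

Together these say that $v_j=Z_jv_{\mathrm{Parent}(j)}$, where the positive *multipliers* $Z_j$ are independent of each other and of $v_r$. Under all three assumptions we normalize $\mathbb E[v_r]=1$.

### 3.2 Profit Reallocation Mechanism

A *PRM* $\pi$ gives each $k\in\mathrm{Path}(m)$ a fraction $\pi(m,k)\ge0$ of the payment in trade $m$, and gives other players nothing. It must be *budget-feasible*: $\sum_k\pi(m,k)\le1$. It is *budget-balanced* if equality holds for all $m$. We call $a_j=\pi(j,\mathrm{Parent}(j))$ the *direct share* of trade $j$. The *baseline* has all direct shares equal to 1.

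Player $i$ has utility
$$y_i(v_i-p_i)+\sum_{m\in\mathrm{Desc}(i)}y_m\pi(m,i)p_m .$$
Under budget balance, expected welfare is $\mathrm{SW}(\pi)=\mathbb E\sum_iy_iv_i$. Let $\mathrm{OPT}$ be its supremum over budget-balanced PRMs.

### 3.3 Solution Concept

Strategies are built from the leaves upward. Buyer $j$ accepts a price $p$ if and only if $p\le\tilde s_j(v_j)$. For $j\in\mathrm{Children}(i)$, the seller's gain is
$$G^{(j)}_i(v_i,p)=\mathbb E\Big[\mathbf 1\{\tilde s_j(v_j)\ge p\}\Big(a_jp+\sum_{m\in\mathrm{Desc}(j)}\pi(m,i)\,p_m\,y_{m|j}\Big)\,\Big|\,v_i\Big],$$
where $y_{m|j}$ indicates that all buyers in $(j,m)\cup\{m\}$ accept. The price $\tilde p_j(v_i)$ is the smallest maximizer of this gain, and
$$\tilde s_i(v_i)=v_i+\sum_{j\in\mathrm{Children}(i)}\max_{p\ge0}G^{(j)}_i(v_i,p).$$

Under Assumption 1 these strategies form a perfect Bayesian equilibrium [1, Lemma 2]. It is the equilibrium used in the comparison theorem of [1], and we use it throughout. In particular, a seller with direct share zero posts price zero. The *trade event* of $j$ is $E_j=\{\tilde s_j(v_j)\ge\tilde p_j(v_{\mathrm{Parent}(j)})\}$.

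Assumptions 1–3 are in force everywhere except in Theorem 5(b). Proofs omitted from the text are in Appendix A.

## 4 Equilibrium Simplification

### 4.1 One Weight per Trade

For $t,\theta\ge0$ define
$$R_j(t)=t\Pr[Z_j\ge t],\qquad M_j(t)=\mathbb E\big[Z_j\mathbf 1\{Z_j\ge t\}\big],$$
$$\tau_j(\theta)=\min\operatorname*{argmax}_{t\ge0}\big(R_j(t)+\theta M_j(t)\big).$$
Note that $0\le R_j\le M_j$. Let $\mathcal C_j=\{\tau_j(\theta):\theta\ge0\}$ be the set of *Ramsey cutoffs*.

**Fact 1.** *The function $\tau_j$ is well defined and nonincreasing. Every $t\in\mathcal C_j$ has $t>0$ and $R_j(t)>0$, and there is a least weight $\omega_j(t)$ with $\tau_j(\omega_j(t))=t$.*

We set $\omega_j(0)=0$. A *profile* is a vector $\mathbf t$ with $t_j\in\mathcal C_j\cup\{0\}$ for every trade $j$. Trade $j$ is *free* if $t_j=0$ and *priced* otherwise. When $\mathbf t$ is fixed, we write $R_j,M_j,\omega_j$ for the values at $t_j$. Every profile has $M_j>0$.

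**Lemma 1.** *For every PRM there are a profile $\mathbf t$ and numbers $s_j\ge1$ such that*
$$\tilde s_j(v)=s_jv,\qquad \tilde p_j(v)=s_jt_jv,\qquad E_j=\{v_j\ge t_jv_{\mathrm{Parent}(j)}\}.$$
*They are determined as follows. Put*
$$P_{m|j}=s_mR_m\prod_{\ell\in(j,m)}M_\ell,\qquad D_j=\sum_{m\in\mathrm{Desc}(j)}\pi(m,\mathrm{Parent}(j))\,P_{m|j}.$$
*If $a_j=0$, then $t_j=0$. Otherwise $t_j=\tau_j(\theta_j)$, with weight $\theta_j=D_j/(a_js_j)$. Finally,*
$$s_i=1+\sum_{j\in\mathrm{Children}(i)}\big(a_js_jR_j+D_jM_j\big).\tag{1}$$

We say that the PRM *induces* $\mathbf t$. Smaller cutoffs mean larger trade events. Per unit of $v_j$, the number $P_{m|j}$ is the expected payment in trade $m$ once $j$ holds the data, and $D_j$ is the expected royalty of $j$'s seller.

### 4.2 Two-Rate Mechanisms

The *pool* of $j$ is the expected payment below $j$ that is not retained in its subtree:
$$X_j=\sum_{m\in\mathrm{Desc}(j)}P_{m|j}\Big(1-\sum_{k\in\mathrm{Subtree}(j)}\pi(m,k)\Big).$$
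Put $T_j=s_j+X_j$.

**Lemma 2.** *Every PRM satisfies $0\le D_j\le X_j$ and*
$$X_i=\sum_{j\in\mathrm{Children}(i)}\big((1-a_j)s_jR_j+(X_j-D_j)M_j\big),\tag{2}$$
$$T_i=1+\sum_{j\in\mathrm{Children}(i)}\big(T_jM_j-s_j(M_j-R_j)\big).\tag{3}$$
*If the PRM is budget-balanced, every top trade has $a_j=1$ and $D_j=X_j$.*

Conversely, any royalty between $0$ and $X_j$ can be arranged. Given rates $a_j,\beta_j\in[0,1]$, the *two-rate mechanism* lets the seller in trade $m$ keep the fraction $a_m$. The remainder travels upward, and when it passes from $j$ to $\mathrm{Parent}(j)$ the parent keeps the fraction $\beta_j$. Thus, for every non-root $j\in\mathrm{Path}(m)$,
$$\pi(m,\mathrm{Parent}(j))=(1-a_m)\,\beta_j\prod_{\ell\in(j,m)}(1-\beta_\ell).$$

**Lemma 3.** *A two-rate mechanism is a PRM with $D_j=\beta_jX_j$ for every trade $j$. The values $s_j$ and $X_j$ depend only on the rates of trades in $\mathrm{Desc}(j)$. The mechanism is budget-balanced if $a_j=\beta_j=1$ for every top trade.*

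## 5 Equilibrium Comparison between PRMs

We first characterize the profiles that are attainable when sellers are guaranteed minimum shares. We then remove the minimum.

### 5.1 Comparison under Floors

Fix a profile $\mathbf t$ and *floors* $\kappa_j\in[0,1]$ that are positive exactly on the priced trades. A PRM *meets* $\kappa$ if $a_j\ge\kappa_j$ for all $j$. Define, from the leaves upward,
$$\hat s_i=1+\sum_{j\in\mathrm{Children}(i)}\kappa_j\hat s_j\,(R_j+\omega_jM_j),$$
$$\hat T_i=1+\sum_{j\in\mathrm{Children}(i)}\big(\hat T_jM_j-\hat s_j(M_j-R_j)\big).$$
The *pool condition* at trade $j$ is
$$\hat T_j\ge(1+\kappa_j\omega_j)\,\hat s_j.\tag{4}$$

**Theorem 1.** *Let Assumptions 1–3 hold.*

*(a) Some PRM meets $\kappa$ and induces $\mathbf t$ if and only if (4) holds at every trade.*

*(b) Some budget-balanced PRM meets $\kappa$ and induces $\mathbf t$ on the lower trades if and only if (4) holds at every lower trade. Among these PRMs, the largest weight on a top trade $j$ is $\hat T_j/\hat s_j-1$. A single two-rate mechanism attains it on all top trades.*

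*Proof.* For necessity, let $\pi$ meet $\kappa$. On every trade $j$ where $\pi$ induces $t_j$, we have
$$D_j\ge\kappa_j\omega_js_j.\tag{5}$$
On a priced trade this follows from $a_j\ge\kappa_j$ and $\theta_j\ge\omega_j$. On a free trade the right side is zero.

We claim that $s_i\ge\hat s_i$ and $T_i\le\hat T_i$ whenever $\pi$ induces $\mathbf t$ on $\mathrm{Desc}(i)$. At a leaf, all four numbers equal 1. Suppose the claim holds for the children of $i$. Then (1) and (5) give $s_i\ge\hat s_i$. Since $M_j\ge R_j\ge0$, equation (3) gives $T_i\le\hat T_i$. This proves the claim.

If $\pi$ induces $\mathbf t$ on $\mathrm{Subtree}(j)$, it follows that
$$\hat T_j\ge T_j\ge s_j+D_j\ge(1+\kappa_j\omega_j)\hat s_j .$$
This is necessity in both parts. In (b), a top trade also satisfies $\theta_j=T_j/s_j-1\le\hat T_j/\hat s_j-1$.

For sufficiency in (a), take the two-rate mechanism with
$$a_j=\kappa_j,\qquad \beta_j=\frac{\kappa_j\omega_j\hat s_j}{\hat T_j-\hat s_j},$$
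where $0/0=0$. By (4), $\beta_j\in[0,1]$. Suppose inductively that $s_j=\hat s_j$ and $T_j=\hat T_j$ for every child $j$ of $i$. Lemma 3 gives $D_j=\kappa_j\omega_j\hat s_j$. A priced trade then has weight $\omega_j$ and cutoff $t_j$, and a free trade has $a_j=0$ and cutoff 0. Equations (1) and (3) now give $s_i=\hat s_i$ and $T_i=\hat T_i$.

For (b), use the same rates on the lower trades and $a_j=\beta_j=1$ on the top trades. The induction is unchanged on the lower trades. The mechanism is budget-balanced, and each top trade has weight $X_j/s_j=\hat T_j/\hat s_j-1$. ∎

### 5.2 Comparison across All Mechanisms

For a profile $\mathbf t$, define
$$Y_i=\sum_{j\in\mathrm{Children}(i)}(R_j+M_jY_j),\qquad W_i=1+\sum_{j\in\mathrm{Children}(i)}M_jW_j .$$
Here $Y_i$ is the revenue collected below $i$ when buyers earn nothing from resale, and $W_i$ is the value realized in $\mathrm{Subtree}(i)$. Both are per unit of $v_i$. We have $Y_i=0$ exactly when all trades below $i$ are free. A budget-balanced PRM that induces $\mathbf t$ has welfare $W_r(\mathbf t)$, which is nonincreasing in every cutoff.

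**Definition 1.** A profile is *admissible* if $\omega_j=0$ for every trade $j$ with $Y_j=0$. It is *funded* if, in addition, every top trade $j$ is priced and satisfies $\omega_j=0$ or $\omega_j<Y_j$.

**Theorem 2 (Main theorem).** *Let Assumptions 1–3 hold.*

*(a) A profile is induced by some PRM if and only if it is admissible.*

*(b) Every budget-balanced PRM induces a funded profile. Conversely, for every funded $\mathbf t$, some budget-balanced two-rate mechanism induces $t_j$ on each lower trade and a cutoff at most $t_j$ on each top trade.*

*(c) $\mathrm{OPT}=\sup\{W_r(\mathbf t):\mathbf t\text{ is funded}\}$. A budget-balanced PRM is optimal if and only if its profile attains this supremum.*

*Proof.* **Necessity.** Let $\pi$ induce $\mathbf t$. Since $s_j\ge1$, equation (3) and induction give $T_i\le1+Y_i$, and so $X_i\le Y_i$. We show by induction that
$$Y_i>0\ \Longrightarrow\ X_i<Y_i.\tag{6}$$

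If some child trade of $i$ is priced, then $s_i>1$ by (1), so $X_i=T_i-s_i<Y_i$. Otherwise all children have $R_j=0$. Then (2) gives $X_i\le\sum_jM_jX_j$, while $Y_i=\sum_jM_jY_j$. Some child has $Y_j>0$, and hence $X_j<Y_j$. This proves (6).

If $Y_j=0$, then $D_j\le X_j=0$. Trade $j$ is therefore free or has weight zero, and in both cases $\omega_j=0$. So $\mathbf t$ is admissible.

Under budget balance, a top trade has $a_j=1$ and is priced. It satisfies $\omega_j\le\theta_j=X_j/s_j\le X_j$, which is less than $Y_j$ whenever $Y_j>0$. So $\mathbf t$ is funded.

**Sufficiency.** Let $\mathbf t$ be admissible, and put the floor $\kappa_j=\delta$ on every priced trade. Then $\hat s_j$ and $\hat T_j$ are polynomials in $\delta$, with values $1$ and $1+Y_j$ at $\delta=0$.

- If $Y_j>0$, condition (4) is strict at $\delta=0$, so it holds for all small $\delta>0$.
- If $Y_j=0$, all trades below $j$ are free, so $\hat s_j=\hat T_j=1$ for every $\delta$. Since $\omega_j=0$, condition (4) holds.

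Theorem 1(a) now proves (a).

If $\mathbf t$ is funded, apply Theorem 1(b). The weight on a top trade $j$ is nonnegative and tends to $Y_j$ as $\delta\to0$. For small $\delta$ it is therefore at least $\omega_j$, and the cutoff is at most $\tau_j(\omega_j)=t_j$. This proves (b). Part (c) follows from (b) and the monotonicity of $W_r$. ∎

Part (b) says that budget-balanced PRMs and funded profiles have the same maximal trade events. Part (a) contains the earlier comparison.

**Corollary 1 ([1, Theorem 4]).** *Under Assumptions 1–3, every trade event of every PRM contains the corresponding event of the baseline.*

*Proof.* The baseline has weight zero on every trade, and every element of $\mathcal C_j\cup\{0\}$ is at most $\tau_j(0)$. ∎

Theorem 2 also supplies the converse. For instance, if $Z_j$ is uniform on $(0,b_j]$, then $\tau_j(\theta)=b_j/(2+\theta)$. Every vector of cutoffs below the baseline's is then attainable, with one restriction: a trade with nothing priced beneath it must be free or keep its baseline cutoff.

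**Example 1.** The root has one child $k$, who has two leaf children. The multiplier $Z_k$ is uniform on $\{1,5/2\}$, and each leaf multiplier is uniform on $\{1/2,2\}$. A priced leaf has $R=M=1$, and a free leaf has $M=5/4$. The root serves both types of $k$ exactly when $\theta_k\ge1/2$.

| Direct shares of the leaf trades (rest to the root) | $\theta_k$ | Welfare |
|---|---|---|
| $1,\ 1$ (baseline) | $0$ | $4.75$ |
| $0,\ 0$ | $0$ | $5.375$ |
| $1/2,\ 1/2$ (equal split) | $1/2$ | $6.25$ |
| $0,\ 1/3$ | $1/2$ | $6.6875$ |

By Theorem 2(c), the last mechanism is optimal, although it treats identical buyers differently. Each of the three trades can be made certain, but no budget-balanced PRM makes all three certain. So the baseline has no counterpart whose trade events contain those of every other budget-balanced PRM.

## 6 Computing Optimal PRMs

### 6.1 FPTAS for Finite Support

**Theorem 3.** *Let Assumptions 1–3 hold, and let each $Z_j$ be given by a finite list of rational values and probabilities. For $\varepsilon\in(0,1)$, each of the following can be computed in time polynomial in the input length and $1/\varepsilon$.*

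*(a) A budget-balanced PRM with welfare at least $(1-\varepsilon)\,\mathrm{OPT}$.*

*(b) Given rational floors $\kappa_j\in(0,1]$, a budget-balanced PRM with $a_j\ge(1-\varepsilon)\kappa_j$ for all $j$, whose welfare is at least $1-\varepsilon$ times that of every budget-balanced PRM meeting $\kappa$.*

The PRM in (a) may use direct shares that are zero or exponentially small. Part (b) serves a platform that wants to rule this out.

For (b), run Algorithm 1 with $\mathcal A_j=\mathcal C_j$. For (a), run it with $\mathcal A_j=\mathcal C_j\cup\{0\}$ and $\kappa_j=\delta$, where $\delta$ is given by Lemma 4 in the appendix.

**Algorithm 1.** *Input:* allowed cutoffs $\mathcal A_j$, floors $\kappa_j>0$, and $\varepsilon$. Put $\gamma=\varepsilon/N$.

1. Process the non-root players $i$ from the leaves upward. Start with the list $\Lambda_i=\{(0,1,1)\}$. For each child $j$ in turn, do the following.
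   - *Merge.* Consider all $(\sigma,T,W)\in\Lambda_i$, $(s'-1,T',W')\in\Lambda_j$ and $t\in\mathcal A_j$. Let $R,M,\omega$ be the values of $R_j,M_j,\omega_j$ at $t$, and let $a=(1-\varepsilon)\kappa_j\mathbf 1\{t>0\}$. If $T'\ge(1+a\omega)s'$, form
   $$\big(\sigma+as'(R+\omega M),\ \ T+T'M-s'(M-R),\ \ W+MW'\big)$$
   and record the choices that produced it.
   - *Trim.* Group these triples by $\lfloor\log_{1+\gamma}\cdot\rfloor$ of their first and third coordinates, with a separate class for first coordinate zero. The new $\Lambda_i$ keeps one triple with the largest second coordinate from each group.
2. For each top trade $j$, choose $(\sigma,T,W)\in\Lambda_j$ maximizing $M_j\big(\tau_j(\frac{T}{1+\sigma}-1)\big)\,W$.
3. Return the mechanism of Theorem 1(b) for the recorded cutoffs, with the recorded shares $a$ as floors.

*Proof sketch.* A triple stores $(\hat s_i-1,\hat T_i,W_i)$. Trimming never lowers $\hat T_i$. It may raise $\hat s_i$ slightly, but the factor $1-\varepsilon$ in the shares offsets this at each node. All pool conditions of an optimal profile are therefore preserved exactly, and only welfare is approximated.

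### 6.2 One Parameter for Continuous Support

For $\lambda\ge0$, define a profile $\mathbf t^\lambda$ on the lower trades, from the leaves upward:
$$t_j^\lambda=\tau_j(0)\ \text{ if $j$ is a leaf},\qquad t_j^\lambda=\tau_j\big(Y_j^\lambda+\lambda W_j^\lambda\big)\ \text{ otherwise}.$$
Here $Y_j^\lambda$ and $W_j^\lambda$ are evaluated at $\mathbf t^\lambda$.

**Theorem 4.** *Let Assumptions 1–3 hold. Suppose that every $Z_j$ is atomless and every $\tau_j$ is continuous. The supremum of welfare over budget-balanced PRMs with positive direct shares is*
$$1+\sum_{k\in\mathrm{Children}(r)}\ \sup_{\lambda\ge0}\ M_k\big(\tau_k(Y_k^\lambda)\big)\,W_k^\lambda .$$

The parameter $\lambda$ is the rate at which a branch exchanges revenue, which moves the root's price, for its own welfare.

### 6.3 Hardness

**Theorem 5.** *(a) Under Assumptions 1–3, deciding whether $\mathrm{OPT}$ is at least a given rational number is NP-hard, even at depth two with two-point multipliers.*

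*(b) Assume only Assumptions 1 and 2. Let valuations lie in a set of $S$ rational numbers, with rational transition probabilities given explicitly. For each fixed $\eta>0$, finding a budget-balanced PRM with welfare at least $\mathrm{OPT}/S^{1-\eta}$ is NP-hard, even at depth two. One with welfare at least $\mathrm{OPT}/(2dS)$ can be found in polynomial time.*

Thus, unless P = NP, Theorem 3(a) cannot be made exact and cannot be extended to all positive Markovian valuations. Both reductions use free trades, and so rely on the tie-breaking rule of [1].

## 7 Conclusion

For Markovian, positive and homogeneous valuations, we have strengthened the comparison with the baseline to a description of the outcomes that profit reallocation can achieve. The description yields the optimal budget-balanced welfare and, for finite-support multipliers, an FPTAS. Open questions include whether the floors in Theorem 3(b) can be met exactly, whether hardness persists without free trades, and whether a similar characterization holds on directed acyclic graphs.

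## Appendix A. Omitted Proofs

### A.1 Proof of Fact 1

Drop the index $j$ and put $g_\theta=R+\theta M$. The functions $\Pr[Z\ge t]$ and $M(t)$ are nonincreasing and left-continuous, so $g_\theta$ is upper semicontinuous. It tends to zero at infinity because $R\le M$ and $\mathbb E Z<\infty$. For small $t>0$,
$$g_\theta(t)-g_\theta(0)\ge t\big(\Pr[Z\ge t]-\theta\Pr[Z<t]\big)>0.$$
The maximum is therefore positive, and the maximizers form a nonempty compact set that excludes 0. Every maximizer has $\Pr[Z\ge t]>0$, and so $R(t)>0$.

Let $\theta<\theta'$, and suppose that $t=\tau(\theta)<t'=\tau(\theta')$. From $g_\theta(t)\ge g_\theta(t')$ and $M(t)\ge M(t')$ we get $g_{\theta'}(t)\ge g_{\theta'}(t')$. This contradicts the minimality of $t'$, so $\tau$ is nonincreasing.

Finally, let $\theta_n\downarrow\theta$ with $\tau(\theta_n)=t$. Passing to the limit shows that $t$ maximizes $g_\theta$, so $\tau(\theta)\le t$. Monotonicity gives $\tau(\theta)\ge t$. Hence the least weight exists. ∎

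### A.2 Proof of Lemma 1

We use induction from the leaves, where $s_j=1$. Let $j$ be a child of $i$, with $\tilde s_j(v)=s_jv$ and the stated strategies on $\mathrm{Desc}(j)$. For $m\in\mathrm{Desc}(j)$,
$$p_m\,y_{m|j}=v_j\,s_mt_m\mathbf 1\{Z_m\ge t_m\}\prod_{\ell\in(j,m)}Z_\ell\mathbf 1\{Z_\ell\ge t_\ell\}.$$
By independence, its expectation given $v_i$ and $v_j$ is $v_jP_{m|j}$. Substituting $p=s_jtv_i$ in the gain gives
$$G^{(j)}_i(v_i,s_jtv_i)=v_i\big(a_js_jR_j(t)+D_jM_j(t)\big).$$
If $a_j=0$, this is nonincreasing in $t$, and the smallest maximizer is 0. Otherwise the smallest maximizer is $\tau_j(D_j/(a_js_j))$. Summing the maxima over the children gives $\tilde s_i(v)=s_iv$, with $s_i$ as in (1). ∎

### A.3 Proofs of Lemmas 2 and 3

Let $i=\mathrm{Parent}(j)$ and $m\in\mathrm{Desc}(j)$. Budget feasibility gives
$$\pi(m,i)\le1-\sum_{k\in\mathrm{Subtree}(j)}\pi(m,k),$$
and hence $D_j\le X_j$. Equality holds if $i=r$ and the PRM is budget-balanced. In that case $a_j=1$, because the root is the only ancestor of $j$.

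Trade $j$ contributes $(1-a_j)s_jR_j$ to $X_i$. Since $P_{m|i}=M_jP_{m|j}$, the trades in $\mathrm{Desc}(j)$ contribute $M_j(X_j-D_j)$. This proves (2). Adding (1) and (2) gives (3), which proves Lemma 2.

In a two-rate mechanism, telescoping gives
$$1-\sum_{k\in\mathrm{Subtree}(j)}\pi(m,k)=(1-a_m)\prod_{\ell\in(j,m)}(1-\beta_\ell).$$
The share of $\mathrm{Parent}(j)$ is $\beta_j$ times this quantity, so $D_j=\beta_jX_j$. By Lemma 1, (2) and induction, $s_j$ and $X_j$ depend only on the rates in $\mathrm{Desc}(j)$.

The fraction of payment $m$ that no player receives is
$$(1-a_m)\prod_{\ell\in\mathrm{Path}(m)\setminus\{r\}}(1-\beta_\ell).$$
It is nonnegative, and it is zero when $a_j=\beta_j=1$ on all top trades. ∎

### A.4 Proof of Theorem 3

For finite support, $\mathcal C_j$ lies in the support of $Z_j$: raising a cutoff to the next support point increases $R_j$ and preserves $M_j$. So $\mathcal C_j$, $\tau_j$ and $\omega_j$ can be read in polynomial time from the upper envelope of the lines $\theta\mapsto R_j(z)+\theta M_j(z)$, with $z$ in the support.

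Choose an integer $K\ge2$ of polynomial bit length such that $R_j(t)$, $M_j(t)$ and $\omega_j(t)$ are multiples of $1/K$ in $[0,K]$, for all $j$ and all $t\in\mathcal C_j\cup\{0\}$.

**Lemma 4.** *Let $\delta=1/(12N^2K^{2d+2})$. Every funded profile satisfies (4) at all trades when the floors are $\delta$ on priced lower trades, 0 on free trades and 1 on top trades.*

*Proof.* Put $\xi=4NK^2\delta=1/(3NK^{2d})$. By induction, $\hat s_i\le1+\xi\le2$ for every non-root $i$, since
$$\hat s_i-1\le N\delta\cdot2(K+K^2)\le\xi .$$
The difference $\Delta_i=1+Y_i-\hat T_i$ satisfies
$$\Delta_i=\sum_{j\in\mathrm{Children}(i)}\big(M_j\Delta_j+(\hat s_j-1)(M_j-R_j)\big).$$
Unrolling this recursion gives $\Delta_i\le NK^d\xi$.

If $Y_j=0$, then $\hat s_j=\hat T_j=1$ and $\omega_j=0$, so (4) holds. Let $Y_j>0$. Both $Y_j$ and $\omega_j$ are multiples of $K^{-d}$. On a top trade this gives $Y_j-\omega_j\ge K^{-d}$. On a lower trade it gives $Y_j-\kappa_j\omega_j\ge K^{-d}-\xi$, since $\delta K\le\xi$. In both cases,
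$$\hat T_j-(1+\kappa_j\omega_j)\hat s_j\ \ge\ Y_j-\kappa_j\omega_j-NK^d\xi-(1+K)\xi\ \ge\ K^{-d}-3NK^d\xi=0.\qquad∎$$

**The output is valid.** By induction, every triple in a completed list $\Lambda_i$ equals $(\hat s_i-1,\hat T_i,W_i)$ for its recorded cutoffs and shares, and (4) holds on $\mathrm{Desc}(i)$. By the proof of Theorem 1, these values are realized by a PRM, so $T\ge1+\sigma$ and step 2 is well defined. By Theorem 1(b), the output is budget-balanced, has the recorded direct shares on lower trades, and has welfare equal to 1 plus the sum of the maxima in step 2.

**A reference profile.** There are finitely many profiles. In case (a), let $\mathbf t^*$ be induced by an optimal budget-balanced PRM. In case (b), let it be induced by a best one among those meeting $\kappa$. Use the floors $\kappa_j\mathbf 1\{t_j^*>0\}$ on lower trades and 1 on top trades. Then $\mathbf t^*$ satisfies (4) at every trade, by Theorem 2(b) and Lemma 4 in case (a), and by Theorem 1(a) in case (b). Let $\hat s_i^*,\hat T_i^*,W_i^*$ be its values.

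**Approximation.** We claim that each completed $\Lambda_i$ contains a triple with
$$1+\sigma\le\hat s_i^*,\qquad T\ge\hat T_i^*,\qquad W\ge(1+\gamma)^{-|\mathrm{Desc}(i)|}\,W_i^*.\tag{7}$$
This is clear at leaves. Assume it for the children of $i$. Let $(\sigma^{(g)},T^{(g)},W^{(g)})$ be the value of $(\hat s_i^*-1,\hat T_i^*,W_i^*)$ when the sums include only the first $g$ children. Let $n_g$ be the total size of their subtrees. We show by induction on $g$ that, after $g$ merges and trims, the list contains a triple with
$$\sigma\le(1+\gamma)^g(1-\varepsilon)\sigma^{(g)},\qquad T\ge T^{(g)},\qquad W\ge(1+\gamma)^{-n_g}W^{(g)}.\tag{8}$$

The initial triple handles $g=0$. For the $g$-th child $j$, combine the triple given by (8) for $g-1$, the triple of $\Lambda_j$ given by (7), and the cutoff $t_j^*$. The combination passes the test in the merge step, because $T'\ge\hat T_j^*$, $s'\le\hat s_j^*$, the share $a$ is at most the reference floor, and $\mathbf t^*$ satisfies (4).

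The increment of $\sigma$ is at most $1-\varepsilon$ times the reference increment. The increment of $T$ is at least the reference increment. Since $n_g=n_{g-1}+|\mathrm{Desc}(j)|+1$, the merged triple satisfies (8) with the exponents $g-1$ and $-(n_g-1)$. Trimming changes $\sigma$ and $W$ by at most a factor $1+\gamma$ and does not lower $T$. This proves (8). Since $(1+\gamma)^N(1-\varepsilon)\le e^\varepsilon(1-\varepsilon)\le1$, claim (7) follows.

For a top trade $j$, the triple in (7) satisfies
$$\frac{T}{1+\sigma}-1\ \ge\ \frac{\hat T_j^*}{\hat s_j^*}-1\ \ge\ \omega_j(t_j^*).$$
Its cutoff is therefore at most $t_j^*$, and its value in step 2 is at least $(1-\varepsilon)M_j(t_j^*)W_j^*$. Summing over the top trades gives $\mathrm{SW}\ge(1-\varepsilon)W_r(\mathbf t^*)$.

**Running time.** We may assume that $1/\varepsilon$ is an integer. Each stored coordinate is a signed sum of $2^{O(N)}$ products. Each product has $O(N)$ factors, drawn from a polynomial-size list of rationals of polynomial bit length. The coordinates therefore have bit length at most some polynomial $L$, and the nonzero ones lie in $[2^{-L},2^L]$. A trimmed list has $O((LN/\varepsilon)^2)$ entries, and there are fewer than $N$ merges. The output rates are quotients of such numbers, so they also have polynomial bit length. ∎

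### A.5 Proof of Theorem 4

By Lemma 1, a direct share is positive exactly when its trade is priced. By Theorem 2(b), we must maximize $W_r$ over funded profiles in which all trades are priced. Such a profile has $t_j=\tau_j(0)$ at every leaf, and may use any $t_j\in\mathcal C_j$ on the other lower trades. The branches below the root can be optimized separately.

Fix a top trade $k$ and such cutoffs $\mathbf t$ on $\mathrm{Desc}(k)$. The functions $R_j$ and $M_j$ are continuous because $Z_j$ is atomless. With the continuity of $\tau_k$, this shows that the supremum of $M_k(t_k)$ over funded choices of $t_k$ is $M_k(\tau_k(Y_k))$. This quantity is nondecreasing in $Y_k$. Each $\mathbf t^\lambda$ is an allowed choice on $\mathrm{Desc}(k)$. It therefore suffices to find $\lambda$ with $Y_k^\lambda\ge Y_k(\mathbf t)$ and $W_k^\lambda\ge W_k(\mathbf t)$.

The quantity $V_i=Y_i+\lambda W_i$ satisfies
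$$V_i=\lambda+\sum_{j\in\mathrm{Children}(i)}(R_j+M_jV_j).$$
By backward induction, $\mathbf t^\lambda$ maximizes $V_k$ among the allowed choices. If $W_k(\mathbf t)\le W_k^0$, then $\lambda=0$ works.

Otherwise, let $\bar\lambda=\max_{j\in\mathrm{Desc}(k)}\omega_j(t_j)$. Every non-leaf weight used in $\mathbf t^{\bar\lambda}$ is at least $\bar\lambda$. Hence $t_j^{\bar\lambda}\le t_j$ on $\mathrm{Desc}(k)$, and $W_k^{\bar\lambda}\ge W_k(\mathbf t)$. The map $\lambda\mapsto W_k^\lambda$ is continuous, so some $\lambda\in[0,\bar\lambda]$ has $W_k^\lambda=W_k(\mathbf t)$. The maximality of $V_k$ at $\mathbf t^\lambda$ then gives $Y_k^\lambda\ge Y_k(\mathbf t)$. ∎

### A.6 Proof of Theorem 5

**Part (a).** It is NP-hard to decide whether positive integers $c_1,\dots,c_n$ with even sum $2B$ have a subset with sum $B$ [12]. Let the root have one child $k$, whose children are the leaves $1,\dots,n$. Put $\theta^*=1-1/(2B)$. Let $Z_m$ be uniform on $\{c_m/(2B),\,2c_m/B\}$, and let $Z_k$ be uniform on $\{1,\,2+\theta^*\}$.

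A priced leaf has $R_m=M_m=c_m/B$, and a free leaf has $M_m=5c_m/(4B)$. Let $A$ be the set of priced leaves and $x=\sum_{m\in A}c_m/B$. Then
$$Y_k=x,\qquad W_k=\tfrac72-\tfrac x4 .$$

For trade $k$, the objective $R_k+\theta M_k$ at cutoff 1 exceeds that at cutoff $2+\theta^*$ by $(\theta-\theta^*)/2$. So $\omega_k(1)=\theta^*$. Cutoff 1 is funded exactly when $x>\theta^*$, which by integrality means $x\ge1$.

Let $\mu=M_k(1)=(3+\theta^*)/2<2$. The higher cutoff has $M_k=\mu-\frac12<\frac34\mu$, and gives welfare below $1+\frac{21}8\mu$. Cutoff 1 gives welfare $1+\mu(\frac72-\frac x4)$ with $x\ge1$. By Theorem 2(c), $\mathrm{OPT}\ge1+\frac{13}4\mu$ if and only if some $A$ has $x=1$.

**Part (b), hardness.** For every fixed $\eta'>0$, it is NP-hard to approximate the maximum independent set of an $n$-vertex graph within $n^{1-\eta'}$ [13]. Take a graph on $\{1,\dots,n\}$ with $n\ge3$ and independence number $\alpha$. Use the tree from part (a), and put $\zeta=1/(8n)$. The valuations are as follows.

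- The root's valuation $u$ is uniform on $\{1,\dots,n\}$.
- Given $u$, player $k$ has valuation $u$ with probability $1-\zeta$. Otherwise it has valuation $h_u=(u+\deg u-\frac12)/\zeta\ge4n$.
- If $v_k>n$, every leaf has valuation $\zeta$.
- If $v_k=u\le n$, the neighbours of $u$ have valuation 1, and the other leaves $m\ne u$ have valuation $\zeta$. Leaf $u$ has valuation $n2^e$ with probability $2^{-e-1}$ for $e=0,\dots,n-2$, and valuation $n2^n$ with probability $2^{1-n}$.

The last law has mean $n(n+3)/2$. Its unique revenue-maximizing price is $n2^n$, at which the expected realized value is $2n$. The instance has $S\le3n+1$ and polynomial bit length.

Fix a budget-balanced PRM, and let $A=\{m:a_m>0\}$ be a set of leaves. Player $k$ posts monopoly prices to the leaves in $A$ and price zero to the rest. Call $u$ *good* if $u\notin A$ and all neighbours of $u$ lie in $A$. The good vertices form an independent set. Every independent set consists of good vertices under some PRM, namely one in which $A$ is its complement.

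Let $\rho(w)$ be the total expected payment of the leaves when $v_k=w$, and let $\rho'(w)\in[0,\rho(w)]$ be the part kept by $k$. Then $\tilde s_k(w)=w+\rho'(w)$ and $\rho(h_u)\le1/8$.

Suppose that $v_r=u\notin A$. Then $\rho(u)$ is the number of neighbours of $u$ in $A$, plus a term in $[0,1/8]$. In particular $\tilde s_k(u)<\tilde s_k(h_u)$, and the root's optimal price is one of these two numbers. The higher price yields
$$\zeta\big(h_u+\rho(h_u)\big)=u+\deg u-\tfrac12+\zeta\rho(h_u).$$
The lower price yields
$$u+\rho'(u)+(1-\zeta)\big(\rho(u)-\rho'(u)\big)+\zeta\big(\rho(h_u)-\rho'(h_u)\big).$$
If $u$ is good, the latter is at least $u+(1-\zeta)\deg u\ge u+\deg u-\frac18$, so the lower price is strictly better. If $u$ is not good, it is at most $u+\deg u-\frac78+\zeta\rho(h_u)$, so the higher price is strictly better.

Now condition on $v_r=u$, for any $u$. On the event $v_k=u$, leaf $u$ contributes the following to expected welfare:

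- between $n^2/2$ and $n^2$ if $u$ is good;
- at most $2n$ if $u\in A$;
- zero otherwise.

All other contributions total at most $5n$: at most $n$ from the root, $3n$ from $k$, and $n$ from the leaves. If there are $g$ good vertices, averaging over $u$ gives
$$gn/2\le\mathrm{SW}\le(g+7)n .$$

Hence $\mathrm{OPT}\ge\alpha n/2$, and a PRM with welfare at least $\mathrm{OPT}/c$ has $g+7\ge\alpha/(2c)$. Its good vertices, or a single vertex if there are none, form an independent set of size at least $(g+7)/8\ge\alpha/(16c)$. For $0<\eta<1$, $c=S^{1-\eta}$ and large $n$, we have $16c\le n^{1-\eta/2}$. This proves the hardness.

**Part (b), approximation.** Let $\Phi_q$ be the sum of the expected valuations at depth $q$, and choose $q\ge1$ maximizing it. Give every payment to the root, except that, if $q\ge2$, the sellers in trades of depth $q$ keep one half. Buyers at depth $q$ then have $\tilde s(v)=v$ and are offered monopoly prices. All other lower trades have price zero.

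For a law on at most $S$ positive values, the mean is at most $\sum_zz\Pr[v\ge z]$, with the sum over the support. So the monopoly revenue is at least $1/S$ times the mean. If $q\ge2$, the root can earn at least $\Phi_q/(2S)$ by posting price zero. If $q=1$, it can earn at least $\Phi_1/S$ by posting monopoly prices.

Every other player has nonnegative expected utility, since it may decline. Therefore
$$\mathrm{SW}\ \ge\ \mathbb E v_r+\frac{\Phi_q}{2S}\ \ge\ \frac1{2dS}\sum_i\mathbb E v_i\ \ge\ \frac{\mathrm{OPT}}{2dS}.\qquad∎$$
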